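# A splitting algorithm with unbounded gaps for strongly monotone equilibrium problems over common fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone equilibrium problems, with subgradients of at most linear growth, over the common fixed points of $N$ nonexpansive mappings of a real Hilbert space. The splitting algorithm of Duc and Muu evaluates all $N$ mappings at every iteration. We consider a relaxed form of it, with nonincreasing step sizes $\lambda_k\to0$ of infinite sum. It converges strongly even if the mappings are used one at a time, in any order, with gaps $O(\lambda_k^{-1/2})$ between two uses of the same mapping. This order is optimal in infinite dimension when $N\ge3$ and $\limsup k\lambda_k>0$; for $N=3$ the counterexample includes iterations in which no mapping is used. The construction also gives four closed convex cones for which an unrestricted product of projections fails to converge weakly.

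**Keywords.** Bilevel Equilibria, Splitting Algorithm, Nonexpansive Mapping, Control Sequence, Unrestricted Products

**Mathematics Subject Classification:** 47H09; 47J25; 65K15; 90C33

## 1 Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a real Hilbert space $\mathcal H$ with $S:=\bigcap_j Fix(T_j)\neq\emptyset$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. We consider the problem

$$\text{Find } x^*\in S:\quad f(x^*,y)\ge0\quad\forall y\in S. \tag{BEF}$$

Duc and Muu [7, Theorem 3.1] proved strong convergence of the iteration

$$x^{k+1}=\lambda_k\Big(x^k-\frac1\alpha\nabla_2f(x^k,x^k)\Big)+(1-\lambda_k)\sum_{j=1}^N\mu_jT_j(x^k), \tag{1}$$

where the weights $\mu_j>0$ are fixed and sum to one. Their hypotheses include $\beta$-strong monotonicity of $f$, $L$-Lipschitz continuity of $\nabla_2f(x,x)$ and $\alpha>L^2/(2\beta)$. The step sizes tend to zero, have infinite sum and have bounded variation.

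For averaged mappings, the bounded variation condition is known to be unnecessary in such schemes [15], and nonsmooth data can be treated [13]. It is also known that not every $T_j$ is needed at every iteration. Cyclic orders were studied in [2, 17], and more flexible orders in [5, 9, 10]. For a finite family, the deterministic results of this kind known to us require bounded gaps between two uses of the same mapping. Growing gaps appear in Tseng's work [16] on products of firmly nonexpansive mappings, where there is no upper-level problem.

In this paper we determine how fast the gaps may grow. We replace $T_j$ in (1) by $(I+T_j)/2$, which has the same fixed points, and we let the weights vary and vanish. For strongly monotone $f$ satisfying (H1)–(H3) below, we obtain the following results.

- For nonincreasing step sizes, gaps $O(\lambda_k^{-1/2})$ preserve strong convergence, for every $\alpha>0$ (Theorem 3.1).
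- If $\dim\mathcal H=\infty$, $N\ge3$ and $\limsup k\lambda_k>0$, this order cannot be increased, even for the projection problem (Theorem 4.1).
- For $\lambda_k=1/(k+1)$, the exact threshold in that setting is $O(\sqrt k)$. In finite dimension, gaps $o(k)$ suffice (Corollary 4.1).

Our construction also settles a question on unrestricted products of projections onto finitely many closed convex sets with a common point. Such products converge weakly for subspaces [1] and for three sets [8]. The general case is recorded as open in [4], and we know of no earlier counterexample. We give one with four cones.

Several tools are borrowed. The Cauchy–Schwarz estimate over a long cycle is as in [16], and weak limit points are compared in the spirit of [4, 8]. Reaching the endpoint $O(\lambda_k^{-1/2})$ requires, in addition, a monotonicity property of weak limit curves and a Krylov–Bogolyubov averaging. Slow rotation through an orthonormal sequence and separation of scales come from the examples of norm divergence in [11, 12].

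Section 2 collects definitions and lemmas. Section 3 contains the algorithm and its convergence, and Section 4 proves sharpness. Section 5 treats special cases and the example on projections.

## 2 Preliminaries

The bifunction $f$ is *$\beta$-strongly monotone*, with $\beta>0$, if $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y$. We write $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$.

**Definition 2.1.** A *control* is an array $\mu_{j,k}\ge0$ $(1\le j\le N,\ k\ge0)$ with $\sum_j\mu_{j,k}\le1$. Iteration $k$ is *idle* if all $\mu_{j,k}$ are zero. A *sequential control with gaps* $\{\tau_k\}$ is a control with values in $\{0,1\}$ such that, for all $j$ and $k$, one has $\mu_{j,i}=1$ for some $i\in[k,k+\tau_k)$.

**Lemma 2.1** (demiclosedness, see [3]). *If $T$ is nonexpansive, $z^n\rightharpoonup z$ and $Tz^n-z^n\to0$, then $Tz=z$.*

**Lemma 2.2.** *Let $f$ be $\beta$-strongly monotone, upper semicontinuous in its first argument, and convex and lower semicontinuous in its second. Then (BEF) has a unique solution $x^*$. There is $g^*\in\partial_2f(x^*,x^*)$ with $\langle g^*,y-x^*\rangle\ge0$ for all $y\in S$, and*
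$$\langle g-g^*,x-x^*\rangle\ge\beta\|x-x^*\|^2\qquad\forall x\in\mathcal H,\ g\in\partial_2f(x,x).$$

*Proof.* The bifunction $F(x,y)=f(x,y)-\beta\langle x,y-x\rangle$ is monotone and has the same continuity and convexity properties as $f$. The resolvents of such a bifunction on $S$ are everywhere defined [6]. Hence some $x^*\in S$ satisfies $F(x^*,y)+\beta\langle x^*,y-x^*\rangle\ge0$ for all $y\in S$, that is, it solves (BEF). Uniqueness follows from strong monotonicity.

The point $x^*$ minimizes the continuous convex function $f(x^*,\cdot)$ on $S$, which gives $g^*$. The last inequality follows by adding the subgradient inequalities for $f(x,x^*)$ and $f(x^*,x)$. □

**Lemma 2.3.** *Let $G\subset\mathcal H\times\mathcal H$ be a monotone set containing $(0,0)$, whose second components have norm at most $V>0$. Then $G$ lies in the graph of a maximal monotone operator $A$ such that, for every $\varepsilon>0$, the mapping $J_{\varepsilon A}=(I+\varepsilon A)^{-1}$ is firmly nonexpansive on $\mathcal H$ and $\|J_{\varepsilon A}x-x\|\le\varepsilon V$ for all $x$.*

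*Proof.* Let $B$ be a maximal monotone extension of $G^{-1}$, and let $N_D$ be the normal cone operator of $D=\{x:\|x\|\le V\}$. Since $0\in\operatorname{dom}B\cap\operatorname{int}D$, Rockafellar's sum theorem shows that $B+N_D$ is maximal monotone. Take $A=(B+N_D)^{-1}$, whose range lies in $D$, and apply Minty's theorem. Both theorems can be found in [3]. □

## 3 The Algorithm and its Strong Convergence

**Assumption**

(H1) $f(\cdot,y)$ is upper semicontinuous for every $y$;

(H2) $f(x,\cdot)$ is convex and lower semicontinuous for every $x$;

(H3) for some $L>0$, $\|g\|\le L(1+\|x\|)$ whenever $g\in\partial_2f(x,x)$.

The hypotheses of [7] imply these conditions.

**ALGORITHM 1.** Choose $\alpha>0$, a control $\{\mu_{j,k}\}$ and numbers $\lambda_k\in(0,1]$ with
$$\lambda_k\to0,\qquad\sum_k\lambda_k=\infty. \tag{2}$$
Put $U_k:=I+\frac12\sum_j\mu_{j,k}(T_j-I)$. Starting from $x^0\in\mathcal H$, take $g^k\in\partial_2f(x^k,x^k)$ and set
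$$y^k:=x^k-\frac1\alpha g^k,\qquad x^{k+1}:=\lambda_ky^k+(1-\lambda_k)U_k(x^k).$$

Only the mappings with $\mu_{j,k}>0$ are evaluated at iteration $k$.

**Theorem 3.1.** *Let $f$ be strongly monotone and satisfy (H1)–(H3), and let $\{\lambda_k\}$ be nonincreasing. Suppose that, for some $K>0$,*
$$\lambda_k^{-1/2}\sum_{k\le i<k+K\lambda_k^{-1/2}}\mu_{j,i}\longrightarrow\infty\qquad(j=1,\dots,N). \tag{3}$$
*Then $\{x^k\}$ converges strongly to the solution $x^*$ of (BEF). In particular, this holds for every sequential control with gaps $\tau_k=O(\lambda_k^{-1/2})$.*

*Proof.* The proof has four steps. The letter $C$ denotes constants independent of the iteration indices.

**Step 1: Basic estimates.** This step uses neither (3) nor the monotonicity of $\{\lambda_k\}$. Put
$$a_k=\|x^k-x^*\|^2,\qquad d^k=U_kx^k-x^k,\qquad E_k=\langle d^k,x^*-x^k\rangle .$$
Nonexpansiveness gives $\|T_jx-x\|^2\le2\langle T_jx-x,x^*-x\rangle$, so
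$$\|d^k\|^2\le\frac14\sum_j\mu_{j,k}\|T_jx^k-x^k\|^2\le E_k. \tag{4}$$
With $\gamma_k=\lambda_k/\alpha$ we have $x^{k+1}=x^k+(1-\lambda_k)d^k-\gamma_kg^k$. Expand the square and use $2\gamma_k\|g^k\|\|d^k\|\le E_k/4+4\gamma_k^2\|g^k\|^2$. For $\lambda_k\le1/4$ this gives
$$a_{k+1}\le a_k-\tfrac12E_k-2\gamma_k\langle g^k,x^k-x^*\rangle+5\gamma_k^2\|g^k\|^2 .$$

Let $b=\beta/\alpha$ and $\varphi(x)=\frac2\alpha\max\{0,\langle g^*,x^*-x\rangle\}$. The function $\varphi$ is weakly continuous and vanishes on $S$. By Lemma 2.2 and (H3), for large $k$,
$$a_{k+1}\le(1-b\lambda_k)a_k-\tfrac12E_k+\lambda_k\varphi(x^k)+C\lambda_k^2. \tag{5}$$
Since $\varphi(x^k)\le ba_k/2+C$, the sequences $\{x^k\}$ and $\{g^k\}$ are bounded. It follows that
$$\|x^{k+1}-x^k\|\le\sqrt{E_k}+C\lambda_k,\qquad|a_{k+1}-a_k|\le2E_k+C\lambda_k. \tag{6}$$
As $U_k$ is nonexpansive, we also have, for every $v\in\mathcal H$,
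$$\|x^{k+1}-v\|\le\|x^k-v\|+\sum_j\mu_{j,k}\|T_jv-v\|+C\lambda_k. \tag{7}$$
Summing (5) over an interval $W$ of large indices yields
$$\sum_{k\in W}E_k\le C\Big(1+\sum_{k\in W}\lambda_k\Big). \tag{8}$$

It now suffices to find consecutive intervals $W_1,W_2,\dots$ such that
$$1\le\sum_{k\in W_n}\lambda_k\le2,\qquad\sum_{k\in W_n}\lambda_k\varphi(x^k)\to0. \tag{9}$$
Indeed, let $\bar a_n$ be the value of $a_k$ at the start of $W_n$. Then (5) gives $\bar a_{n+1}\le e^{-b}\bar a_n+o(1)$ and $\max_{W_n}a_k\le\bar a_n+o(1)$, so $a_k\to0$.

**Step 2: Weak limit curves.** Let $p_n<q_n$ be indices with $p_n\to\infty$, $x^{p_n}\rightharpoonup w$ and $x^{q_n}\rightharpoonup w'$. With $k$ ranging over $[p_n,q_n)$, assume that

(a) $\sum_k(\lambda_k+E_k)\to0$;

(b) $\sum_k\|x^{k+1}-x^k\|$ is bounded;

(c) $\min_k\|T_jx^k-x^k\|\to0$ for every $j$.

We claim that $\|w'-x^*\|\ge\|w-x^*\|$, with equality only if $w\in S$.

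Translate so that $x^*=0$. Let $Y_n:[0,1]\to\mathcal H$ traverse the polygon $x^{p_n},\dots,x^{q_n}$ at constant speed. These curves are bounded and uniformly Lipschitz. Along a subsequence they converge pointwise weakly to a Lipschitz curve $Y$, and $Y_n(t_n)\rightharpoonup Y(t)$ whenever $t_n\to t$. By (a) and (6), the longest edge of $Y_n$ and the oscillation of $\|Y_n\|^2$ both tend to zero.

Fix $t<1$ and put $v=Y(t)$. By Lemma 2.1 there is $\theta>0$ such that, for large $n$,
$$\|T_jY_n(s)-Y_n(s)\|\ge2\theta\quad\text{whenever } |s-t|\le\theta\text{ and }T_jv\ne v.$$
Let $t<t'\le\min\{1,t+\theta\}$, and consider the iterations whose edges are traversed during $[t,t']$. If $T_jv\neq v$ and $n$ is large, then $\|T_jx^k-x^k\|\ge\theta$ at each of them. By (4) and (a), the sum of $\mu_{j,k}$ over these iterations tends to zero. Therefore (7) gives
$$\|Y_n(t')-v\|\le\|Y_n(t)-v\|+o(1).$$
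Square this and use $\|Y_n(t')\|^2-\|Y_n(t)\|^2\to0$. We obtain $\langle Y(t')-v,v\rangle\ge0$, that is,
$$\|Y(t')\|^2\ge\|Y(t)\|^2+\|Y(t')-Y(t)\|^2.$$

This holds for all $t'$ in a right neighbourhood of each $t<1$, so the continuous function $\|Y\|$ is nondecreasing. If $\|w'\|=\|w\|$, the same inequality shows that $Y$ is constant. By (c) and Lemma 2.1, each $T_j$ fixes some point of $Y$, and hence $w\in S$.

**Step 3: Blocks.** Set $k_0=0$, $\omega_m=\sqrt{\lambda_{k_m}}$ and $k_{m+1}=k_m+\lceil K/\omega_m\rceil$. Let $B_m=[k_m,k_{m+1})$ and $\Lambda_m=\sum_{k\in B_m}\lambda_k$. Then $\omega_m\downarrow0$, $|B_m|\le(K+1)/\omega_m$ and
$$K(2\omega_{m+1}-\omega_m)\le K\omega_{m+1}^2/\omega_m\le\Lambda_m\le(K+1)\omega_m. \tag{10}$$

Group the large indices $m$ into consecutive intervals $J_n$ with $1\le\sum_{m\in J_n}\Lambda_m\le2$. By (10), $\omega_m\le\Lambda_m/K+2(\omega_m-\omega_{m+1})$, so the sums $\sum_{m\in J_n}\omega_m$ are bounded.

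Let $c_m\in B_m$ maximize $\varphi(x^k)$ on $B_m$. Since $\sum_{m\in J_n}(\omega_m-\omega_{m+2})\to0$, condition (9) for $W_n=\bigcup_{m\in J_n}B_m$ will follow from
$$\sum_{m\in J_n}\omega_{m+2}\,\varphi(x^{c_m})\to0. \tag{11}$$

**Step 4: Averaging.** Let $D$ be the closed convex hull of the iterates with its weak topology. It is compact and metrizable. Define
$$r_m=\frac1{\omega_{m+2}}\sum_{k_m\le k<k_{m+3}}E_k,\qquad\nu_n=\sum_{m\in J_n}\omega_{m+2}\,\delta_{(x^{c_m},\,x^{c_{m+2}},\,r_m)}.$$
The $\nu_n$ are measures of bounded mass on $D\times D\times[0,\infty]$, whose points we denote by $(w,w',r)$. Let $\nu$ be the weak* limit of any convergent subsequence. To prove (11) we must show that $\int\varphi(w)\,d\nu=0$.

By (8), the integrals $\int r\,d\nu_n$ are bounded, so $r<\infty$ holds $\nu$-almost everywhere. For continuous $\psi:D\to\mathbb R$, summation by parts and $\omega_m\downarrow0$ give
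$$\sum_{m\in J_n}\omega_{m+2}\big[\psi(x^{c_{m+2}})-\psi(x^{c_m})\big]\to0.$$
Thus the first two marginals of $\nu$ coincide. The distance to $x^*$ is bounded and weakly lower semicontinuous on $D$, hence Borel, and so
$$\int\big(\|w'-x^*\|-\|w-x^*\|\big)\,d\nu=0. \tag{12}$$

Take a point $(w,w',r)$ in the support of $\nu$ with $r<\infty$. It is a limit of atoms along some sequence $m\to\infty$. The corresponding intervals $[c_m,c_{m+2})$ satisfy the assumptions of Step 2:

- Condition (a) follows from (10) and the boundedness of $r_m$.
- By (6) and the Cauchy–Schwarz inequality, the length in (b) is at most $\sqrt{3(K+1)r_m}+o(1)$.
- The interval contains $B_{m+1}$, and (3) and (4) give
$$\min_{k\in B_{m+1}}\|T_jx^k-x^k\|^2\le\frac{4r_m\omega_{m+1}}{\sum_{k\in B_{m+1}}\mu_{j,k}}\to0.$$

The integrand in (12) is therefore nonnegative almost everywhere, so it vanishes almost everywhere. By Step 2, $w\in S$ almost everywhere. Hence $\int\varphi(w)\,d\nu=0$. □

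Below the endpoint, and in finite dimension, the step sizes need not be monotone.

**Theorem 3.2.** *Let $f$ be as in Theorem 3.1, and let $\{\lambda_k\}$ satisfy only (2). Suppose that the indices are divided into consecutive finite intervals $B_m$ such that $\Lambda_m=\sum_{k\in B_m}\lambda_k$ satisfies*
$$\Lambda_m\to0,\qquad\Lambda_m=o\Big(\sum_{k\in B_m}\mu_{j,k}\Big)\quad(j=1,\dots,N).$$
*If $|B_m|\Lambda_m\to0$, or if $\dim\mathcal H<\infty$, then $x^k\to x^*$ strongly.*

*Proof.* Define $J_n$ and $c_m$ as above, and fix $\Gamma>0$. By (8), the blocks with $\sum_{B_m}E_k>\Gamma\Lambda_m$ contribute at most $C/\Gamma$ to $\sum_{m\in J_n}\Lambda_m\varphi(x^{c_m})$. To obtain (9), it is enough to show that $\varphi(x^{c_m})\to0$ along the remaining blocks.

On these blocks, (4) gives $\min_{B_m}\|T_jx^k-x^k\|\to0$ for every $j$. By Lemma 2.1, it suffices to prove that the diameter of $\{x^k:k\in B_m\}$ tends to zero. This diameter is at most $\sqrt{\Gamma|B_m|\Lambda_m}+C\Lambda_m$, which settles the first case.

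In finite dimension, pass to a subsequence along which the first iterate of the block tends to some $v$. Choose $\theta>0$ such that $\|T_jx-x\|\ge\theta$ whenever $\|x-v\|\le\theta$ and $T_jv\ne v$. By (4) and (7), $\|x^k-v\|=o(1)$ uniformly in the block, up to and including a first exit from this ball. So no exit occurs for large $m$, and the diameter tends to zero. □

**Remark 3.1.** With constant positive weights and blocks of length one, Theorem 3.2 covers every problem and every step-size sequence allowed in [7], the iteration being (1) applied to $(I+T_j)/2$.

Some relaxation is necessary once the weights vary. Let $T_1$ be a quarter turn of the plane and $T_2=T_1^{-1}$, so that $S=\{0\}$. Use them alternately without relaxation, with $y^k\equiv u\ne0$ and $\lambda_k=1/(k+1)$. Then $x^{2k}=(u+T_2u)/2\neq0$ for all $k\ge1$.

## 4 Sharpness of the Gap Condition

**Theorem 4.1.** *Let $\dim\mathcal H=\infty$ and $N\ge3$. Let $\{\lambda_k\}$ be nonincreasing and satisfy (2), and let $\tau_k\ge N$ be integers. Assume one of the following:*

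*(a) $\limsup k\lambda_k>0$ and $\tau_k\sqrt{\lambda_k}\to\infty$;*

*(b) $\lambda_k=1/(k+1)$, $\{\tau_k\}$ is nondecreasing, and $\tau_k\sqrt{\lambda_k}$ is unbounded.*

*Then there are firmly nonexpansive mappings $T_1,\dots,T_N$ with a common fixed point, a vector $u$, and a sequential control with gaps $\{\tau_k\}$ having the following property. For $f(x,y)=\langle x-u,y-x\rangle$, $\alpha=1$ and any $x^0$, Algorithm 1 does not converge strongly to the solution of (BEF). If $N\ge4$, the control has no idle iterations.*

The proof rests on two geometric lemmas. Colours are elements of $\mathbb Z_3=\{1,2,3\}$.

**Lemma 4.1.** *In a separable infinite-dimensional Hilbert space $\mathcal H_0$ there exist $u\ne0$, $R>0$, orthonormal vectors $e_n'$ and finite polygonal paths $\Pi_n$, whose edges are nonzero and coloured, such that:*

*(i) $\Pi_n$ begins with the edge $[0,u]$, ends at $Re_n'$, and has different colours on consecutive edges;*

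*(ii) the $e_n'$-coordinate is nondecreasing along $\Pi_n$ and vanishes on the other paths;*

*(iii) $\langle\Delta,w\rangle\ge0$ whenever $\Delta$ is the increment of an edge of $\Pi_n$ and $w$ lies on an edge of the same colour of some $\Pi_{n'}$ with $n'\ge n$.*

*Proof.* **Step 1: A base tree.** Take an orthonormal family $\{e_n,e_n':n\ge1\}$ of infinite codimension. Put $\theta_n=\pi/2^{n+1}$ and $\sigma_n=1+\theta_n^2$, so that $\sigma_n\cos\theta_n>1$. In the plane of $e_n,e_{n+1}$, a *turn* is rotation through $\theta_n$ towards $e_{n+1}$ combined with multiplication by $\sigma_n$. A *stretch* is multiplication by $\sigma_n$.

Start at $r_ne_n$, where $r_1=1$, and make one turn. Then make $2^n-1$ further turns, separated from one another by single stretches. Joining the successive points gives a polygon $\Sigma_n$, which ends at a point $r_{n+1}e_{n+1}$. The chords of the further turns are called *segments*, and the other chords are called *jumps*. Since $r_{n+1}\le r_n\exp(\pi^2/2^{n+1})$, we can fix $R>\sup r_n$.

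For $n\ge2$, define $\Sigma_n'$ in the same way with $e_n'$ in place of $e_{n+1}$, and append a jump to $Re_n'$. We say that the *pieces* $\Sigma_n$ and $\Sigma_n'$ have *level* $n$. Alter the first jump of $\Sigma_1$ so that it starts at $0$.

The $n$-th base path is $\Sigma_1,\dots,\Sigma_{n-1},\Sigma_n'$. Jumps and segments alternate along it. Number all segments $s=1,2,\dots$ along the pieces, taking the pieces in the order $\Sigma_1,\Sigma_2,\Sigma_2',\Sigma_3,\Sigma_3',\dots$. We need two facts.

(P1) All base points and all increments of jumps have nonnegative coordinates. The increment of a segment of level $n$ can have a negative coordinate only along $e_n$.

(P2) Let $s'\ge s$ be segments of the same piece. The increments of $s$ and of the jumps entering or leaving $s$ have strictly positive inner product with every point of $s'$.

To see these, note that the direction of $s$ is ahead of its initial point by an angle in $(0,\pi/2)$, while the points of $s'$ are ahead of it by angles in $[0,\pi/2)$. An adjacent jump has two positive coordinates in the plane of the piece, unless it leaves the last segment. In that case $s'=s$, and both the jump and the points of $s$ have a positive coordinate along the terminal axis of the piece.

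**Step 2: Colours and perturbations.** Segment $s$ will be divided into $n_s$ equal edges. The division points, including the endpoints, are its *vertices*. Each jump is a single edge.

Give the first edge colour $1$. If an edge of colour $c$ enters a vertex $v$ of level $n$, give the edges leaving $v$ the colour $c+(-1)^n$. Denote the incoming and outgoing colours by $v^-$ and $v^+$, and put
$$\chi(v,z)=\mathbf 1\big[v^-\in\{z^-,z^+\}\big]-\mathbf 1\big[v^+\in\{z^-,z^+\}\big].$$
Then $\chi(v,z)-\chi(z,v)=2(\mathbf 1[v^-=z^+]-\mathbf 1[v^+=z^-])$. If the levels of $v$ and $z$ differ by one, these two indicators agree, so $\chi(v,z)=\chi(z,v)$.

Choose vectors $\zeta_{s,c}$ orthogonal to all $e_n,e_n'$. For a vertex $v$ of segment $s(v)$, write $\zeta(v)=\zeta_{s(v),v^-}$. We require, for $s(v)>s(z)$,
$$\langle\zeta(v),\zeta(z)\rangle=\begin{cases}\chi(v,z)&\text{if the levels differ by at most one},\\0&\text{otherwise.}\end{cases}$$
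The prescribed values depend only on the segments and the incoming colours, so they can be imposed before the $n_s$ are chosen. Each vector has finitely many nonzero prescribed products. To realize them, take a new orthonormal vector for each such pair, add it to one member, and add it with the required sign to the other.

By the symmetry of $\chi$ for adjacent levels,
$$\langle\zeta(v),\zeta(z)\rangle\in\{0,\chi(v,z)\}\quad\text{unless $v,z$ have the same level and }s(z)\ge s(v). \tag{13}$$

Put $h_s=n_s^{-2/3}$ and move each vertex $v$ to $v+h_{s(v)}\zeta(v)$. The points $0$ and $Re_n'$ are not moved. This defines the paths $\Pi_n$, and (i) and (ii) hold.

**Step 3: Verification of (iii).** It suffices to treat endpoints $w$ of edges. The cases $w=0$ and $w=Re'_{n'}$ are covered by (ii). So let $w=z+h_{s'}\zeta(z)$, where $s'=s(z)$ and the colour $c$ of $\Delta$ belongs to $\{z^-,z^+\}$.

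If the edge runs from $v$ to $\hat v$, then $\chi(\hat v,z)\ge0\ge\chi(v,z)$. If it lies within a segment, the colours $v^-,c,\hat v^+$ are distinct, so $\chi(\hat v,z)-\chi(v,z)=1$.

Observe also that if a segment $s\le s'$ of $\Pi_n$ has the same level as $s'$, then both belong to one piece. Otherwise $s\subset\Sigma_i$ and $s'\subset\Sigma_i'$, which would give $i<n\le n'=i$.

Suppose first that the edge lies in segment $s$.

- If the levels of $s$ and $s'$ differ by at least two, then $\langle\Delta,w\rangle=0$.
- If $s'$ has the next level, the base part is nonnegative by (P1), and the perturbation contributes $h_sh_{s'}$.
- If $s'<s$ and the levels differ by at most one, then $\langle\Delta,w\rangle\ge h_sh_{s'}-O(1/n_s)$. This is positive for large $n_s$.
- If $s'=s$, then (P2) gives $\langle\Delta,w\rangle\ge\eta_s/n_s-O(h_s^2)$ for some $\eta_s>0$. This is positive for large $n_s$.
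- If $s'>s$ lies in the same piece, then $\langle\Delta,w\rangle\ge\eta_s/n_s-O(h_{s'})$. This is positive for large $n_{s'}$.

Suppose next that the edge is a jump. The base part is nonnegative by (P1). By (13), an endpoint lying in a segment $s$ can contribute negatively only if $s'\ge s$ belongs to the same piece. That contribution is $O(h_{s'})$, while (P2) bounds the base part below by a positive constant. So $\langle\Delta,w\rangle\ge0$ for large $n_{s'}$.

The constants in these estimates do not depend on the subdivisions. Each $n_s$ is subject to finitely many lower bounds, involving only $n_1,\dots,n_{s-1}$. We choose the $n_s$ recursively, and finally renumber the paths from $1$. □

**Lemma 4.2.** *If $\dim\mathcal H=\infty$, there exist $u\ne0$, $\varrho>0$, mutually orthogonal subspaces $F_n\perp u$, and closed curves $X_n:[0,P_n]\to\{x:\|x\|=\varrho\}$ with the following properties. Each curve consists of finitely many smooth coloured arcs whose parameter intervals have integer endpoints, and it contains all three colours. Moreover:*

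*(i) $X_n$ meets $F_n$, and $X_n(0)\in u+F_n$;*

*(ii) $\langle X_n'(s),X_n(t)\rangle+\langle X_n'(t),X_n(s)\rangle\ge0$ if $s,t$ belong to arcs of the same colour;*

*(iii) $\langle X_n'(s),X_{n'}(t)\rangle\ge0$ if $n'>n$ and $s,t$ belong to arcs of the same colour.*

*At endpoints, derivatives are taken along the arc concerned.*

*Proof.* Place $\mathcal H_0$ in $\mathcal H$ with infinite codimension. Fix $n$. Let $w_0=0,w_1=u,\dots,w_M=Re_n'$ be the successive points of $\Pi_n$, with increments $\Delta_m=w_{m+1}-w_m$ and colours $c_m$. Take orthonormal vectors $\xi_{-1},\dots,\xi_{M-1},p,p'$, orthogonal to $\mathcal H_0$ and to the vectors used for other $n$. Let $F_n$ be spanned by these vectors and $e_n'$.

**Step 1: Lifting the path to a sphere.** With $\delta=M^{-1/2}$, put
$$\tilde w_m=w_m-\delta\sum_{l=-1}^{m-2}\xi_l,\qquad\tilde\Delta_m=\Delta_m-\delta\xi_{m-1}.$$
Since $\langle\tilde\Delta_m,\tilde w_m\rangle=\langle\Delta_m,w_m\rangle\ge0$, the number $\rho_m=(\|\tilde w_{m+1}\|^2-\|\tilde w_m\|^2)^{1/2}$ is positive. The points
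$$z_m=\tilde w_m+\sum_{l=m}^{M-1}\rho_l\xi_l\qquad(0\le m\le M)$$
all have norm $r=\sqrt{R^2+1}$, and $z_{m+1}-z_m=\tilde\Delta_m-\rho_m\xi_m$.

Thus a uniform rotation in the plane of $\tilde\Delta_m$ and $\xi_m$, through an angle at most $\pi/2$, gives an arc $\gamma_m:[0,1]\to\mathcal H$ from $z_m$ to $z_{m+1}$. Its component in $\mathcal H_0$ stays in $[w_m,w_{m+1}]$, and
$$\gamma_m'(t)=a(t)\tilde\Delta_m-b(t)\xi_m,\qquad a,b\ge0,\quad a+b>0. \tag{14}$$

If $l>m$ and $c_l=c_m$, then $l\ge m+2$. On $\gamma_l$ the coordinates along $\xi_{m-1}$ and $\xi_m$ then equal $-\delta$. By Lemma 4.1(iii),
$$\langle\gamma_m'(s),\gamma_l(t)\rangle\ge a(s)\delta^2+b(s)\delta>0. \tag{15}$$
For $m\le M-2$, Lemma 4.1(ii) gives the same bound with $z_M$ in place of $\gamma_l(t)$.

**Step 2: Closing the curve.** Put $q(\theta)=3r(p\cos\theta+p'\sin\theta)$. Let $\gamma_{-1}$ be a shortest great-circle arc in $F_n$ from $z_M$ to $z_0$, traversed uniformly. For $t\in[0,1]$ define
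$$\begin{aligned}
\Gamma_{-1}(t)&=\gamma_{-1}(t)+q\big(\tfrac\pi4(2-t)\big),&\Gamma_0(t)&=\gamma_0(t)+q\big(\tfrac\pi4(1-t)\big),\\
\Gamma_m(t)&=\gamma_m(t)+q(0)\quad(1\le m<M),&\Gamma_M(t)&=z_M+q\big(\tfrac\pi2t\big).
\end{aligned}$$
These arcs form a closed curve on the sphere of radius $\varrho=\sqrt{10}\,r$. Choose colours $c_M\notin\{c_0,c_{M-1}\}$ and $c_{-1}\notin\{c_0,c_M\}$. We claim that
$$\langle\Gamma_m'(s),\Gamma_l(t)\rangle>0\qquad\text{if }m<l\text{ and }c_m=c_l. \tag{16}$$

For $m\ge1$ this was shown in Step 1. For $m=0$ we have $l<M$, and the term containing $q$ adds a nonnegative amount to (15). For $m=-1$ we have $1\le l<M$, and the product is at least $9r^2\frac\pi4\sin\frac\pi4-\pi r^2>0$.

**Step 3: Speeds.** Traverse $\Gamma_m$ in an integer time $t_m$. By (16) and compactness, (ii) holds for distinct arcs if $t_{-1},t_0,\dots,t_M$ increase fast enough. On a single arc, $\Gamma_m'=Q_m\Gamma_m$ for a skew-adjoint operator $Q_m$, so (ii) holds with equality.

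Start the parametrization at $\Gamma_1(0)\in u+F_n$. Since $\Gamma_{-1}$ and $\Gamma_M$ lie in $F_n$, (i) holds. The space $F_n$ is orthogonal to all the other curves. Hence (iii) follows from (14) and Lemma 4.1(iii). □

*Proof of Theorem 4.1.* **Step 1: The mappings.** For a colour $c$, let $G_{c,n}$ consist of the following pairs:

- $(X_n(t),-X_n'(t))$, for $t$ in an arc of colour $c$;
- $(y,0)$, where $y=0$ or $y$ lies on an arc of colour $c$ of a later curve.

Since $\langle X_n',X_n\rangle=0$, Lemma 4.2 shows that $G_{c,n}$ is monotone. Extend it to an operator $A_{c,n}$ by Lemma 2.3, with $V_n=\sup\|X_n'\|$.

We shall choose increasing integers $m_n$ so that $\varepsilon_n=2^{n+1}/m_n$ satisfies
$$\varepsilon_nV_n\le m_{n-1}^{-2}\qquad(n\ge2). \tag{17}$$
Set $T_c=\sum_{n\ge1}2^{-n}J_{\varepsilon_nA_{c,n}}$ for $c=1,2,3$, and $T_j=I$ for $j>3$. These mappings are firmly nonexpansive and fix $0$.

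Let $p\in S$. Since $\|J_{\varepsilon_nA_{c,n}}p\|\le\|p\|$, strict convexity of the norm shows that every $J_{\varepsilon_nA_{c,n}}$ fixes $p$. Monotonicity then gives $\langle X_n'(t),p\rangle\ge0$ on every arc. As $X_n$ is closed, $\langle X_n(t),p\rangle$ is constant in $t$. By Lemma 4.2(i) and the mutual orthogonality of the $F_n$, letting $n\to\infty$ gives $\langle u,p\rangle=0$. The solution of (BEF) is therefore $P_Su=0$.

**Step 2: Approximate periodic orbits.** In this step, the implied constants depend on $n$ but not on the integers $m_l$. Put $h=1/m_n$. Let $t$ be a multiple of $h$, and let $c$ be the colour of the arc containing $[t,t+h]$.

The resolvents of index $l<n$ in $T_c$ fix $X_n(t)$. By (17), those of index $l>n$ move it by at most $h^2$. If $t+\varepsilon_n$ lies in the same arc, then
$$J_{\varepsilon_nA_{c,n}}\big(X_n(t+\varepsilon_n)-\varepsilon_nX_n'(t+\varepsilon_n)\big)=X_n(t+\varepsilon_n).$$
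Taylor's formula and nonexpansiveness give $J_{\varepsilon_nA_{c,n}}X_n(t)=X_n(t)+\varepsilon_nX_n'(t)+O(h^2)$. Since $2^{-n-1}\varepsilon_n=h$, it follows that
$$\tfrac12(I+T_c)X_n(t)=X_n(t+h)+O(h^2).$$

At most $2^{n+1}$ values of $t$ in each arc remain, and for them the error is $O(h)$. So one circuit of $X_n$ takes $P_nm_n$ iterations and has total error at most $C_n/m_n$. Here $C_n\ge1$ is independent of the $m_l$.

**Step 3: The control.** There are $\eta>0$ and a sequence of intervals $W$ tending to infinity, with associated numbers $\ell\to0$, such that
$$\ell\le\lambda_k\le2\ell\ \text{ on }W,\qquad\ell|W|\ge\eta,\qquad\ell\min_{W}\tau_k^2\to\infty. \tag{18}$$
In case (b), take $W=[k,2k+1]$ along indices with $\tau_k/\sqrt k\to\infty$. In case (a), select from the intervals $I_i=\{k:2^{-i-1}<\lambda_k\le2^{-i}\}$. This is possible because $|I_i|=o(2^i)$ would imply $k\lambda_k\to0$.

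Fix an integer $\kappa\ge N$ with $\kappa\|u\|>2\varrho$. We select disjoint intervals $W_n$ from (18) recursively, with associated numbers $\ell_n$, and put
$$m_n=\big\lceil\sqrt{nC_n/\ell_n}\,\big\rceil,\qquad Q_n=(\kappa+1)P_nm_n,\qquad q_n=\Big\lfloor\frac{\eta}{2\ell_nQ_n}\Big\rfloor.$$
Take $W_n$ so far out that $m_n>m_{n-1}$, that (17) holds, and that
$$q_n\ge n,\qquad|W_n|\ge2N,\qquad2Q_n+2N\le\min_{W_n}\tau_k.$$

A *period* consists of $\kappa P_nm_n$ idle iterations followed by the $P_nm_n$ iterations of one circuit of $X_n$. If $N>3$, replace the idle iterations by cyclic uses of $T_4,\dots,T_N$. After the first $N$ indices of $W_n$, perform $q_n$ periods. They occupy an interval $W_n'\subset W_n$. At all other indices use the cyclic order.

For every $k$, the interval $[k,k+\tau_k)$ contains either a complete period or $N$ consecutive cyclic iterations. So this is a sequential control with gaps $\{\tau_k\}$.

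**Step 4: Failure of convergence.** On $W_n'$, let $z^k$ follow the approximate orbit of Step 2, resting at $X_n(0)$ during the first part of each period. The errors $\epsilon_k=\|U_kz^k-z^{k+1}\|$ satisfy
$$\sum_{W_n'}\epsilon_k\le\frac{q_nC_n}{m_n}\le\frac\eta n,\qquad\text{and also}\quad\sum_{W_n'}\lambda_k\le\eta.$$
Since $\langle u,X_n(0)\rangle=\|u\|^2$,
$$\sum_{W_n'}\lambda_k\langle u,z^{k+1}\rangle\ge\ell_nq_nP_nm_n\big(\kappa\|u\|^2-2\varrho\|u\|\big). \tag{19}$$
The right side has a positive limit, because $\ell_nq_nP_nm_n\to\eta/(2\kappa+2)$.

Suppose that $x^k\to0$. Then $U_kx^k\to0$. As $y^k=u$, we have on $W_n'$
$$\begin{aligned}
\|x^{k+1}-z^{k+1}\|^2&\le\|U_kx^k-z^{k+1}\|^2+2\lambda_k\langle u-U_kx^k,x^{k+1}-z^{k+1}\rangle\\
&\le\|x^k-z^k\|^2+C\epsilon_k-2\lambda_k\langle u,z^{k+1}\rangle+o(\lambda_k),
\end{aligned}$$
with $C$ independent of $n$. At both ends of $W_n'$, the distance $\|x^k-z^k\|$ tends to $\varrho$. Summing over $W_n'$ shows that the left side of (19) is at most $o(1)$, a contradiction. □

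**Corollary 4.1.** *Let $\lambda_k=1/(k+1)$, $N\ge3$, and let $\tau_k\ge N$ be nondecreasing integers. Consider the assertion that Algorithm 1 converges strongly to the solution for every strongly monotone problem satisfying (H1)–(H3), every $\alpha>0$, and every sequential control with gaps $\{\tau_k\}$.*

*If $\dim\mathcal H=\infty$, the assertion holds if and only if $\tau_k=O(\sqrt k)$. If $\dim\mathcal H<\infty$, it holds whenever $\tau_k=o(k)$.*

*Proof.* The first statement combines Theorems 3.1 and 4.1(b). For the second, apply Theorem 3.2 to the blocks $[k_m,k_{m+1})$ with $k_{m+1}=k_m+\tau_{k_m}$. □

## 5 Special Cases

Both classes of constraints treated in [7] are covered. For a variational inequality on a closed convex set $C_j$ with an $\eta_j$-cocoercive operator $F_j$, take $T_j=P_{C_j}(I-\xi F_j)$ with $0<\xi\le2\eta_j$. For a monotone equilibrium constraint satisfying the assumptions of [6], take its resolvent.

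Let $\lambda_k=1/(k+1)$. Condition (3) holds if $\mu_{j,k}=1/N$ when $k$ is a perfect square and $\mu_{j,k}=0$ otherwise. Strong convergence is then retained with only $O(N\sqrt k)$ projections or resolvents in the first $k$ iterations.

**An illustrative example.** If the upper-level step and the relaxation are omitted, a sequential control produces an unrestricted product of the $T_j$. Lemma 4.1 gives the following example.

**Proposition 5.1.** *There are four closed convex cones in a separable Hilbert space and a sequence of successive projections onto them, with each cone used infinitely often, that does not converge weakly.*

*Proof.* Perform Step 1 of the proof of Lemma 4.2 with $\delta=0$. For each $n$ this gives a curve on the sphere of radius $R$ from a point $z_0^n$ to $Re_n'$. Join $Re_n'$ to $z_0^{n+1}$ by a quarter circle of colour $1$. The resulting infinite curve $X$ satisfies
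$$\langle X'(s),X(t)\rangle\ge0\qquad\text{for }s\le t\text{ in arcs of the same colour.} \tag{20}$$

Within one arc, (20) holds because the angle is at most $\pi/2$. If $s$ lies on an arc $\gamma_m$ and $t$ on a later arc, it follows from (14) and Lemma 4.1(ii)–(iii), since later points have zero $\xi_m$-coordinate. On a joining arc, the velocity is a nonnegative combination of $-e_n'$ and $z_0^{n+1}$. Later arcs are orthogonal to $e_n'$ and have nonnegative $\xi$-coordinates, so (20) holds there too.

Subdivide the arcs by points $p_0,p_1,\dots$, including their endpoints, so that the angles $\vartheta_i$ of the subarcs satisfy $\sum\vartheta_i^2<\infty$. The numbers $\langle p_i,u\rangle$ take each of the values $0$ and $\|u\|^2$ infinitely often.

Let $c_i$ be the colour of the subarc from $p_i$ to $p_{i+1}$, let $v_i$ be its terminal velocity, and put $H_i=\{y:\langle v_i,y\rangle\ge0\}$. Then $p_{i+1}\in\partial H_i$, $p_i\notin\operatorname{int}H_i$ and $\|P_{H_i}p_i-p_{i+1}\|\le R\vartheta_i^2$. By (20), $H_i$ contains every later chord of colour $c_i$.

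Choose numbers $\varepsilon_i>0$ with sum one and integers $n_i\ge1$ such that
$$\sum_i\Big[(1-\varepsilon_i)^{n_i}+n_i\sum_{l>i}\varepsilon_l\Big]<\infty.$$
This can be done by choosing $\varepsilon_1,n_1,\varepsilon_2,n_2,\dots$ in turn and assigning the remaining mass to $\varepsilon_0$. Define nonexpansive mappings
$$G_c=I-\sum_{i:\,c_i=c}\varepsilon_i(I-P_{H_i}).$$
For fixed $i$, the points $y_r=p_{i+1}+(1-\varepsilon_i)^r(p_i-p_{i+1})$ lie in all earlier half-spaces of colour $c_i$. Hence
$$\|G_{c_i}y_r-y_{r+1}\|\le\varepsilon_i(1-\varepsilon_i)^rR\vartheta_i^2+R\sum_{l>i}\varepsilon_l.$$
Summing over $r<n_i$ gives
$$\|G_{c_i}^{n_i}p_i-p_{i+1}\|\le R\vartheta_i^2+Rn_i\sum_{l>i}\varepsilon_l+2R(1-\varepsilon_i)^{n_i},$$
and these bounds are summable in $i$.

Start at $p_{i_0}$, with $i_0$ large, and apply the mappings $G_{c_i}^{n_i}$ for $i\ge i_0$ in turn. The resulting points stay within $\|u\|/3$ of the corresponding $p_i$. Their inner products with $u$ therefore do not converge.

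Finally we use Pierra's product space device [14]. In the Hilbert space of sequences $(y_i)$ with $\sum\varepsilon_i\|y_i\|^2<\infty$, let $K_0$ be the diagonal, and let
$$K_c=\{(y_i):y_i\in H_i\text{ whenever }c_i=c\}\qquad(c=1,2,3).$$
These are closed convex cones, and $P_{K_0}P_{K_c}$ acts as $G_c$ on the diagonal. □

By [8], four is the smallest possible number of sets in Proposition 5.1.

## 6 Conclusion

For strongly monotone problems satisfying (H1)–(H3) and nonincreasing step sizes, the relaxed splitting algorithm converges strongly when each constraint is neglected for $O(\lambda_k^{-1/2})$ iterations at a time. In infinite dimension this order is optimal for $N\ge3$ and $\limsup k\lambda_k>0$, with idle iterations allowed when $N=3$. We make no optimality claim for $N\le2$ or for $k\lambda_k\to0$. The same construction shows that the Amemiya–Ando theorem does not extend from subspaces to four closed convex cones.
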